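Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# On the Topological Universality of Quasimonotone Variational Inequalities

**Abstract** We study single-valued operators subject to finitely many inequalities $\langle T(x_i),y_i-x_i\rangle>0$. For suitable inequalities, any given finite simplicial complex is homotopy equivalent to the space of $C^1$ operators on a simplex which satisfy them together with the strict first-order criterion for pseudomonotonicity. It is also a homotopy retract of the space of continuous zero-free quasimonotone operators on a Euclidean space which satisfy them. Next, to every problem of extending a sphere-valued map from a subcomplex to a finite complex we attach such inequalities. They guarantee a solution of every continuous quasimonotone variational inequality on the whole space exactly when the extension does not exist. Consequently, in dimension 27, the rational systems which guarantee a solution are not recursively enumerable.

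**Key Words:** Variational inequalities, quasimonotone operators, existence results, universality, extension of maps.

## 1 Introduction and Definitions

For a convex set $K\subseteq\mathbb R^n$ and an operator $T:K\to\mathbb R^n$, the Stampacchia variational inequality asks for $x\in K$ with $\langle T(x),y-x\rangle\ge0$ for all $y\in K$. When $K=\mathbb R^n$, its solutions are the zeros of $T$.

Aussel and Hadjisavvas (Ref. 1) derived their existence theorem from an alternative: a quasimonotone operator is properly quasimonotone (Ref. 2), or it has a local Minty solution. The second branch needs neither compactness nor coercivity. For a continuous quasimonotone operator on $\mathbb R^n$, it says that the finitely many inequalities

$$\langle T(x_i),x-x_i\rangle>0\quad(i=1,\dots,N),\qquad\text{where } x\in\operatorname{co}\{x_1,\dots,x_N\},\tag{1}$$

produce a solution. Which other finite systems do so, and what do the operators which escape a given system look like?

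The known finite certificates, such as (1) or those for the absence of Minty solutions (Refs. 3–4), rest on convexity. Also, the monotone operators which satisfy a given system form a convex set. For the weak axiom of revealed preference, the economic counterpart of quasimonotonicity, finite data admit a simple test when demand is allowed to be empty elsewhere (Ref. 5).

We show that for continuous, everywhere defined operators the answers are topological. Every finite homotopy type occurs (Theorem 3.1): exactly for the regular operators defined below, and as a retract for continuous zero-free ones. Every obstruction to extending a sphere-valued map over a finite complex becomes an existence theorem with finitely many hypotheses (Theorem 4.1). No algorithm lists all such existence theorems (Corollary 4.1).

Theorem 3.1 is modeled on Mnëv's theorem for point configurations (Ref. 6), and Proposition 3.1 is an h-principle in the sense of Ref. 7. We borrow the use of logarithmic barriers from Ref. 8, and the encoding of constraints by edge orientations from Ref. 9. Corollary 4.1 relies on Ref. 10, which was applied in Ref. 11 to robust zeros of maps with no monotonicity property.

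An operator $T$ is *quasimonotone* if $\langle T(x),y-x\rangle>0$ implies $\langle T(y),y-x\rangle\ge0$. It is *pseudomonotone* if

$$\langle T(x),y-x\rangle>0\ \Longrightarrow\ \langle T(y),y-x\rangle>0.\tag{2}$$

A continuous quasimonotone operator on $\mathbb R^n$ without zeros is pseudomonotone. Indeed, the premise of (2) persists for $x'$ near $x$, so $\langle T(y),y-x'\rangle\ge0$ for all these $x'$, while $T(y)\ne0$.

A *sign system* $\mathcal A$ is a finite list of conditions $\langle T(x_i),y_i-x_i\rangle>0$ with rational points $x_i,y_i$. We write $\mathcal Z(\mathcal A)$ for the space of continuous zero-free quasimonotone operators on the whole space which satisfy $\mathcal A$, with locally uniform convergence. We say that $\mathcal A$ *forces a solution* if $\mathcal Z(\mathcal A)=\emptyset$. A system in $\mathbb R^n$ is also regarded as one in $\mathbb R^{n+1}\supset\mathbb R^n\times\{0\}$.

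A *field* on a polytope $P$ is a $C^1$ map from $P$ to the direction space of its affine hull. When needed, we extend fields to that hull by a fixed continuous linear extension operator. The restriction of a field to a polytope of lower dimension is its tangential part. A *family* is a continuous map from a compact metric space to the Banach space of fields. By Dugundji's theorem, families extend from closed sets of parameters.

A field $G$ is *regular at* $x$ if

$$v\ne0,\quad\langle G(x),v\rangle=0\ \Longrightarrow\ \langle G'(x)v,v\rangle>0,$$

and *regular* if this holds on all of $P$. This is the classical sufficient condition for strict pseudomonotonicity (Ref. 12). Regularity is an open condition, and is preserved under multiplication by positive $C^1$ functions. By compactness, a regular family admits constants $c,C>0$ with

$$\langle G'(x)v,v\rangle\ge c|v|^2-C\langle G(x),v\rangle^2.\tag{3}$$

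The letters $c,C$ denote positive constants which may change from line to line. For the facts from homotopy theory we refer to Ref. 13.

## 2 Construction of Regular Operators

We first show how to cut off a regular field.

**Lemma 2.1** Let $H$ be regular at the points of a compact set $\Lambda$, and let $g$ be smooth with positive definite Hessian. There is a smooth nondecreasing function $\theta$, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$, such that for every constant $t$ the field

$$\cos\theta(g-t)\,H+\sin\theta(g-t)\,\nabla g\tag{4}$$

is regular at the points of $\Lambda$. The same holds for a family $H_z$ and a compact set of pairs $(z,x)$.

**Proof:** Let $v$ be orthogonal to (4). Then $\langle H,v\rangle=-\varrho\sin\theta$ and $\langle\nabla g,v\rangle=\varrho\cos\theta$, with $|\varrho|\le C|v|$. By (3), the quadratic form of the derivative of (4) at $v$ is at least

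$$c|v|^2+\varrho^2\cos\theta\,(\theta'-C\sin^2\theta).$$

It suffices to take $\theta'\ge C$ except where $\theta$ is very close to $0$ or $\pi/2$. □

Given a compact convex set and a neighborhood of it, one can choose such a $g$ which is negative on the set and has $\{g\le1\}$ inside the neighborhood.

**Lemma 2.2** Let $F_z$ be a regular family on an $n$-dimensional polytope $P\subset\mathbb R^n$. There are continuous zero-free pseudomonotone operators $T_z$ on $\mathbb R^{n+1}$, depending continuously on $z$, with $T_z(x,0)=(F_z(x),1)$ for $x\in P$.

**Proof:** By Lemma 2.1 we may assume that $F_z$ is regular on $\mathbb R^n$ and equals $\nabla g$ outside a compact set. Hence there is $C$ with $\langle F_z'v,v\rangle+C\langle F_z,v\rangle^2>0$ everywhere, for $v\ne0$. Put

$$T_z(x,t)=\big((1-Ct)^+F_z(x),\,1\big).$$

Let $t<1/C$, and let $(v,s)\ne0$ be orthogonal to $T_z(x,t)$. Then $s=-(1-Ct)\langle F_z,v\rangle$, so $v\neq0$. The quadratic form of $T_z'$ at $(v,s)$ equals

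$$(1-Ct)\big(\langle F_z'v,v\rangle+C\langle F_z,v\rangle^2\big)>0.$$

For $t\ge1/C$ we have $T_z=(0,1)$. So along any line the tangential component of $T_z$ either vanishes identically or has positive derivative at each zero. This gives (2). □

**Lemma 2.3** Let $\Sigma\subset P$ be a point or a segment. Let $H_z$, $z\in Z$, be a family on $P$ whose restrictions to $\Sigma$ are regular (no condition if $\Sigma$ is a point). Suppose that $H_z$ is regular on $P$ for $z$ in a closed set $Z_0$. Then some regular family on $P$ has the same values as $H_z$ at the points of $\Sigma$, and equals $H_z$ for $z\in Z_0$.

**Proof:** The fields $H_z$ are regular for $z$ in a compact neighborhood $Z_1$ of $Z_0$. Let $\chi:Z\to[0,1]$ be continuous, zero on a smaller compact neighborhood $Z_2$, and $1$ outside $Z_1$. Add to $H_z$ the gradient of $L\chi(z)\operatorname{dist}(x,\operatorname{aff}\Sigma)^2$, which is monotone and vanishes on $\Sigma$.

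By compactness, for large $L$ all the new fields are regular, as fields on $P$, at the points of $\Sigma$. They are therefore regular on a fixed neighborhood of $\Sigma$ in $P$. Choose $g$ for this neighborhood. Apply (4) with a continuous $t=t(z)$ which vanishes outside $Z_2$ and exceeds $\max_Pg$ on $Z_0$. □

In particular, regular families extend from closed sets of parameters to regular families.

Our main tool merges many regular fields into one. The passage from one field to another is spread over many logarithmic scales near the boundary of $P$, and a small barrier absorbs the error.

**Proposition 2.1** Let $P$ be a polytope with $\nu$ vertices, and let $w_1,\dots,w_N$ be distinct points of $P$. Let $\tau_\alpha$ be a face containing $w_\alpha$ (possibly $P$), and put

$$S_\alpha=\tfrac1{2\nu}\,w_\alpha+\big(1-\tfrac1{2\nu}\big)\tau_\alpha .$$

Let $G_{z,y}$, $(z,y)\in Z\times P$, be a regular family on $P$ such that $G_{z,y}(w_\alpha)=p_\alpha(z)$ whenever $y\in S_\alpha$. Then for every $\varepsilon>0$ there is a regular family $F_z$ on $P$ with

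$$|\langle F_z(w_\alpha)-p_\alpha(z),x-w_\alpha\rangle|<\varepsilon\qquad\text{for all }z,\ \alpha\text{ and }x\in\tau_\alpha.\tag{5}$$

If $G_{z,y}$ is independent of $y$ for $z$ near a closed set $Z_0$, one can take $F_z=G_{z,y}$ on $Z_0$.

**Proof:** We omit $z$, since all estimates are uniform in it. Put

$$q_0(x)=\prod_\alpha|x-w_\alpha|^2,\qquad q_\alpha(x)=\prod_{\alpha'\ne\alpha}|x-w_{\alpha'}|^2 .$$

A fine partition of unity in $y$ makes $G_y$ smooth in $y$. We then add the small fields $\chi_\alpha(y)\,\frac{q_\alpha(x)}{q_\alpha(w_\alpha)}\,(p_\alpha-G_y(w_\alpha))$, where $\chi_\alpha$ is a cutoff equal to $1$ near $S_\alpha$. Thus we may assume that $G_y(w_\alpha)=p_\alpha$ on a neighborhood of $S_\alpha$. These changes preserve regularity, and have no effect where $G$ is independent of $y$.

We shall choose a small $\sigma>0$, and then a small $\beta>0$. The constants $c,C$ depend on neither. Let $\ell_j:P\to[0,1/2]$ be affine functions defining the facets. Let $d_\alpha$ be the sum of those $\ell_j$ which vanish on $\tau_\alpha$, and put

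$$|v|_x^2=\sum_j\Big(\frac{\ell_j'v}{\ell_j(x)+\beta}\Big)^2 .$$

*A slowly varying map.* For each vertex $e$ of $P$ let

$$m_e(x)=\prod_{j:\,\ell_j(e)>0}(\ell_j(x)+\beta)^\sigma\le1,\qquad \Psi(x)=\frac{\sum_e m_e(x)\,e}{\sum_e m_e(x)} .$$

Logarithmic differentiation gives $|\Psi'(x)v|\le C\sigma|v|_x$.

Fix small disjoint closed balls about the $w_\alpha$, each avoiding the facets which do not contain its center. Let $x\in P$ lie in the ball about $w_\alpha$. For small $\sigma$, every vertex $e$ of the smallest face containing $w_\alpha$ has $m_e(x)\ge1/2$, and hence weight at least $1/(2\nu)$ in $\Psi(x)$. If moreover $d_\alpha(x)\le\beta$, every vertex outside $\tau_\alpha$ has $m_e(x)\le(2\beta)^\sigma$. Then $\Psi(x)$ is within $C(2\beta)^\sigma$ of $S_\alpha$. Given $\sigma$, we take $\beta$ so small that in this situation

$$\partial_yG_y(w_\alpha)=0\quad\text{at }y=\Psi(x).\tag{6}$$

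*The barriers.* Put

$$B_0=-\sum_j\log(\ell_j+\beta),\qquad B_\alpha=-\sum_j\log\Big(\beta+\sqrt{(\ell_j+\beta)(d_\alpha+\beta^3)}\Big).$$

Each summand is minus the logarithm of a concave function. Hence $(B_\alpha'v)^2\le CB_\alpha''(v,v)$ for all $\alpha\ge0$. Also $B_0''(v,v)=|v|_x^2$. For $\alpha\ge1$ we claim that

$$B_\alpha''(x)(v,v)\ge\tfrac18|v|_x^2\ \text{ if }d_\alpha(x)\ge\beta,\qquad |B_\alpha'(w_\alpha)(x-w_\alpha)|\le C\ \text{ if }x\in\tau_\alpha.\tag{7}$$

Let $s$ be one of the square roots, and let $a,b$ be the logarithmic derivatives of its two factors along $v$. Then $s'=s(a+b)/2$ and $s''=-s(a-b)^2/4$. If $d_\alpha\ge\beta$, then $s\ge\beta$, so the second derivative of $-\log(\beta+s)$ is at least

$$(a+b)^2/16+(a-b)^2/8\ge a^2/8.$$

Along $\tau_\alpha$ the second factor equals $\beta^3$, so that $|s'|\le\beta|\ell_j'v|/2$. This proves (7).

Put $V=\sum_{\alpha\ge0}q_\alpha\nabla B_\alpha$ and $R=\sum_{\alpha\ge0}q_\alpha B_\alpha''(v,v)$. Since $|\nabla q_\alpha|^2\le Cq_\alpha$,

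$$|\langle V,v\rangle|\le C\sqrt R,\qquad\langle V'v,v\rangle\ge R-C|v|\sqrt R.\tag{8}$$

Moreover, at $y=\Psi(x)$,

$$|\partial_yG_y(x)\,\Psi'(x)v|\le C\sigma\sqrt R.\tag{9}$$

Indeed, $R\ge c|v|_x^2$ outside the balls. By (7), the same holds in the ball about $w_\alpha$ if $d_\alpha(x)\ge\beta$. In the remaining case, (6) gives $|\partial_yG_y(x)|\le C|x-w_\alpha|$, while $R\ge q_0|v|_x^2\ge c|x-w_\alpha|^2|v|_x^2$.

*The field.* Define $F(x)=G_{\Psi(x)}(x)+\sigma V(x)$. If $\langle F(x),v\rangle=0$, then (3), (8) and (9) give

$$\langle F'(x)v,v\rangle\ge c|v|^2+\sigma R-C\sigma|v|\sqrt R-C\sigma^2R .$$

For small $\sigma$ this is positive when $v\ne0$. Since $V(w_\alpha)=q_\alpha(w_\alpha)\nabla B_\alpha(w_\alpha)$, (7) bounds the left side of (5) by $C\sigma$.

Where $G$ is independent of $y$, the term (9) is absent, and the argument works with any coefficient of $V$ in $[0,\sigma]$. We may therefore multiply $V$ by a cutoff in $z$ which vanishes on $Z_0$. □

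## 3 Universality Result

Let $\Gamma$ be a finite graph, with adjacency written $k\sim l$. Let $\Delta$ be the standard simplex with one vertex $e_k$ for each node. To a field $G$ on $\Delta$ we attach the vector $a(G)$ with entries

$$a_{kl}(G)=\langle G(e_k),e_l-e_k\rangle\qquad(k\sim l).$$

If $G$ is regular, then $a(G)$ lies in the open set

$$W=\{a:\ \min(a_{kl},a_{lk})<0\text{ whenever }k\sim l\}.$$

In the absence of triangles there is no further restriction, up to arbitrarily small errors, even for families.

**Proposition 3.1** Suppose that $\Gamma$ has no triangle. Let $Z$ be a compact metric space and $a:Z\to W$ be continuous. Let $G_z$ be a regular family over a closed set $Z_0\subseteq Z$, with $a(G_z)=a(z)$. Then for every $\varepsilon>0$ it extends to a regular family $F_z$ over $Z$ with $\|a(F_z)-a(z)\|_\infty<\varepsilon$.

Consequently, for every open $U\subseteq W$, the map $G\mapsto a(G)$ is a homotopy equivalence from the space of regular fields with $a(G)\in U$ to $U$.

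**Proof:** Extend $G_z$ to $Z$, and add linear fields so that $a(G_z)=a(z)$ everywhere. The result is regular over a compact neighborhood $Z_1$ of $Z_0$. Put $p_k(z)=G_z(e_k)$.

We shall apply Proposition 2.1 with $w_k=e_k$ and with $\tau_k$ spanned by $e_k$ and its neighbors. A point of $S_k$ has positive $k$th coordinate. Since there are no triangles, $S_k\cap S_l$ is empty unless $k\sim l$, and no three of these sets meet.

Fix an edge $k\sim l$, and let $\varphi_z(t)=\langle G_z(e_k+t(e_l-e_k)),e_l-e_k\rangle$. Consider the pairs $(\rho,\psi)$ of $C^1$ functions on $[0,1]$ with

$$\rho>0,\quad\psi'>0,\quad\psi(0)=\rho(0)a_{kl}(z),\quad\psi(1)=-\rho(1)a_{lk}(z).$$

They form a convex set, which is nonempty because $a(z)\in W$. Over $Z_1$, inequality (3) provides the continuous selection

$$\rho(t)=\exp\Big(C\int_0^t\varphi_z\Big),\qquad\psi=\rho\varphi_z.$$

A selection over a closed set extends to a neighborhood, since the endpoint conditions can be restored by adding a small affine function to $\psi$. A partition of unity therefore extends our selection to $Z$.

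Add to $G_z$ the field $(\psi/\rho-\varphi_z)(x_l)\nabla x_l$, where $x_l$ is the barycentric coordinate. This changes nothing over $Z_1$, keeps the values at $e_k,e_l$, and makes the restriction to $[e_k,e_l]$ regular. Lemma 2.3 now gives a regular family $G_z^{kl}$ with the values $p_k(z),p_l(z)$ at $e_k,e_l$, equal to $G_z$ over $Z_1$.

Define $G_{z,y}=G_z$ for $z\in Z_1$, and $G_{z,y}=G_z^{kl}$ for $y\in S_k\cap S_l$. By Lemma 2.3 with $\Sigma=\{e_k\}$, extend this regular family over each $Z\times S_k$, keeping the value $p_k(z)$ at $e_k$. Then extend it over $Z\times\Delta$. Proposition 2.1 gives the first assertion.

Apply it with $Z$ a ball, $Z_0$ its boundary and $a(Z)\subset U$. For small $\varepsilon$, the segments from $a(z)$ to $a(F_z)$ lie in $U$. Hence $G\mapsto a(G)$ is a weak homotopy equivalence. Both spaces are open subsets of Banach spaces, so they have the homotopy type of CW complexes, and Whitehead's theorem applies. □

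The hypothesis on $\Gamma$ is necessary. On a triangle, the values $a_{12}=a_{23}=a_{31}=2$ and $a_{21}=a_{32}=a_{13}=-1$ belong to $W$. They, and all nearby values, give (1) at the barycenter, which contradicts (2).

**Theorem 3.1** For every nonempty finite simplicial complex $Y$ there are an $n$-simplex $\Delta\subset\mathbb R^n$ and a sign system $\mathcal A$ with points in $\Delta$ such that:

(i) the space of regular fields on $\Delta$ satisfying $\mathcal A$ is homotopy equivalent to $Y$;

(ii) $Y$ is a homotopy retract of the space $\mathcal Z(\mathcal A)$ of operators on $\mathbb R^{n+1}$.

**Proof:** After a barycentric subdivision, a set of vertices of $Y$ spans a simplex whenever its elements are pairwise joined. Let the nodes of $\Gamma$ be:

- the vertices $p$ of $Y$;
- a node $0$, adjacent to all of these;
- for each pair $\{p,q\}$ not joined in $Y$, a node $k$ adjacent to $p$ and $q$.

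There are no other edges, so $\Gamma$ is bipartite. Let $\mathcal A$ consist of $\sum_pa_{0p}>0$ and, for each such triple $p,q,k$, of

$$a_{p0}+a_{pk}>0,\qquad a_{kp}+a_{kq}>0,\qquad a_{q0}+a_{qk}>0.$$

These are sign conditions in which $y_i$ is a barycenter of vertices of $\Delta$. They define an open set $U\subseteq W$.

Both on $W$ and for pseudomonotone operators, $a_{kl}>0$ implies $a_{lk}<0$. So $\mathcal A$ gives, for each triple,

$$a_{0p}>0\ \Rightarrow\ a_{pk}>0\ \Rightarrow\ a_{kq}>0\ \Rightarrow\ a_{q0}>0\ \Rightarrow\ a_{0q}<0 .$$

Thus $\{p:a_{0p}>0\}$ spans a simplex, and

$$\pi(a)=\sum_pa_{0p}^+\,p\Big/\sum_pa_{0p}^+$$

defines continuous maps from $U$ and from $\mathcal Z(\mathcal A)$ to $Y$.

We claim that for each simplex $J$ of $Y$ the set $U_J=\{a\in U:a_{0p}>0\text{ for }p\in J\}$ is nonempty and contractible. Each of the following steps is a deformation retraction, or a projection whose fibers are half-lines or lines.

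1. Move $a_{0p}$ linearly to the number of vertices of $Y$ if $p\in J$, and to $-1$ otherwise.
2. For $q\notin J$, the variable $a_{q0}$ is now subject only to lower bounds. Discard it, together with these bounds.
3. Each node $k$ has a neighbor $q\notin J$; call the other one $p$. Move $a_{qk}$ linearly to $-1$. Discard $a_{kq}$, which now has only a lower bound. Then move $a_{kp}$ to $-1$.

What remains is the nonempty convex set given by $a_{p0}<0$ and $a_{p0}+a_{pk}>0$ for $p\in J$. This proves the claim.

By the nerve theorem, applied to the cover of $U$ by the sets $\{a_{0p}>0\}$, the map $\pi:U\to Y$ is a homotopy equivalence. Proposition 3.1 gives (i). A homotopy inverse is a regular family indexed by $Y$. Lemma 2.2 turns it into a map $Y\to\mathcal Z(\mathcal A)$ whose composition with $\pi$ is homotopic to the identity. This gives (ii). □

## 4 Existence Result

To turn this topology into existence theorems, finitely many conditions must control an operator over a continuum of parameters. For this we need a sphere of regular fields which all take the same values at the points where the conditions are imposed.

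Fix $d\ge1$ and put $m=d+2$. Represent the sphere as

$$S^d=\Big\{u\in\mathbb R^m:\sum_r u_r=0,\ |u|=1\Big\}.$$

It is covered by the open sets $O_{rs}=\{u_r>1/m,\ u_s<-1/m\}$. Let $\Gamma$ now be the complete bipartite graph with parts $\{o,o'\}$ and $\{1,\dots,m\}$. For $r\neq s$, let $\Gamma_{rs}$ be the directed cycle $o\to r\to o'\to s\to o$.

**Lemma 4.1** There is a standard simplex $\Delta$ with $4m$ vertices $e_i$, divided into nonempty groups $I_k$ indexed by the nodes of $\Gamma$, with the following property. Let $c_k$ be the barycenter of the $k$th group. There are $\delta>0$, affinely independent rational interior points $b_k$ of $\Delta$, and a regular family $G_u$, $u\in S^d$, on $\Delta$ such that:

(i) $b_k-c_k=\delta\sum_{l\sim k}(b_l-b_k)$;

(ii) $G_u(e_i)$ is independent of $u$, and $\langle G_u(e_i),b_k-e_i\rangle>0$ for $i\in I_k$;

(iii) if $u\in\overline{O}_{rs}$ and $k\to l$ is an arc of $\Gamma_{rs}$, then $\langle G_u(x),b_l-b_k\rangle>0$ for all $x\in\Delta$ on the line through $b_k$ and $b_l$.

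**Proof:** The indices are the pairs $i=(k,r)$ with $r\in\mathbb Z/m$ and $k$ a node of $\Gamma_{r,r+1}$. We call $k$ the *node* of $i$ and $r=r(i)$ its *block*. The group $I_k$ consists of the indices with node $k$. Two indices are *distant* if their nodes are distinct and not adjacent.

Put $\omega_{ij}=1$ and $\omega_{ji}=-1$ if $i=(k,r)$, $j=(l,r)$ and $k\to l$ is an arc of $\Gamma_{r,r+1}$. All other entries are $0$. We also write $\omega$ for the field $\langle\omega(x),v\rangle=\sum\omega_{ij}x_iv_j$, in barycentric coordinates. For $0<\eta<1\le K$, define a symmetric matrix $E$ with zero diagonal by

$$E_{ij}=1\ \text{ if }\omega_{ij}\ne0,\qquad E_{ij}=-K\ \text{ if }i,j\text{ are distant},\qquad E_{ij}=-\eta\ \text{ otherwise}.$$

The *matrix* of a field $h$ has entries $h_{ij}=\langle h(e_i),e_j-e_i\rangle$. Call $h$ *admissible* for $\omega$ if $\langle h'(x)v,v\rangle>0$ whenever $v\ne0$ and $\langle\omega(x),v\rangle=0$. By compactness, $\omega+\varepsilon h$ is then regular for small $\varepsilon>0$.

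*Step 1. There is $K$, independent of $\eta$, such that the face spanned by any proper subset $J$ of the blocks carries an admissible field with*

$$h_{ij}+h_{ji}>2E_{ij}\qquad(i\ne j).\tag{10}$$

The cycles $\Gamma_{r,r+1}$, $r\in J$, are linearly independent. So there is an antisymmetric function $\mu(k,l)$ on the edges whose sum around each of them is $12$.

For an edge $e$ of $\Gamma$, the edges meeting $e$ form a tree. Hence there are numbers $\phi_{e,k}$, one for each node $k$, with $\phi_{e,k}-\phi_{e,l}=\mu(k,l)$ whenever the edge $\{k,l\}$ meets $e$. Let $\omega_e$ be the part of $\omega$ belonging to $e$. Call a node $k$ *heavy* at $x$ if $\sum_{i\in I_k}x_i\ge1/(2m+4)$. Take a smooth partition of unity $(\pi_k)$ with $\pi_k$ supported where $k$ is heavy, and put

$$h^0=\sum_{e,k}\phi_{e,k}\,\pi_k\,\omega_e+\Big(\sum_i\psi_ix_i\Big)\omega .$$

If $\omega_{ij}=1$ and $i,j$ have nodes $k,l$, then $h^0_{ij}+h^0_{ji}=\mu(k,l)+\psi_i-\psi_j$. We choose the numbers $\psi_i$ so that all these sums equal $3$. The sums with $\omega_{ij}=0$ vanish.

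Let $Q$ be the sum, over distant pairs, of

$$Q_{ij}=x_i^2v_j^2+x_j^2v_i^2+x_i^2x_j^2|v|^2 .$$

We claim that

$$\langle\omega(x),v\rangle=0\ \Longrightarrow\ \langle(h^0)'(x)v,v\rangle\ge-C_0Q.\tag{11}$$

Under the premise, the left side equals $\sum_{e,k}\phi_{e,k}(\pi_k'v)\langle\omega_e,v\rangle$. If two nonadjacent nodes are heavy, then $Q\ge c|v|^2$. If only one node is heavy, the sum vanishes.

Otherwise the heavy nodes form an edge $\{k,l\}$, and the sum equals

$$(\pi_k'v)\sum_e\big(\phi_{e,k}-\phi_{e,l}-\mu(k,l)\big)\langle\omega_e,v\rangle .$$

Only edges disjoint from $\{k,l\}$ contribute. So the terms are bounded by $C|v|x_i|v_j|$ with $i,j\notin I_k\cup I_l$. Each such index is distant from an index of $I_k\cup I_l$ whose coordinate is at least $c$. Hence $x_i|v|$ and $|v_j|$ are at most $C\sqrt Q$, which proves (11).

For a distant pair and a small $\gamma>0$, put $\tilde x_i=x_i+\gamma$ and $g_{ij}=x_i^2x_j^2(6+|x|^2)$. Define a field $n^{ij}$ by

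$$\langle n^{ij}(x),v\rangle=g_{ij}'(x)v+4\,\frac{\tilde x_j-\tilde x_i}{\tilde x_i+\tilde x_j}\,(\tilde x_iv_j-\tilde x_jv_i).$$

Write $D_\pm=x_iv_j\pm x_jv_i$. Then

$$\begin{aligned}g_{ij}''(v,v)&=(6+|x|^2)(3D_+^2-D_-^2)+8x_ix_jD_+\langle x,v\rangle+2x_i^2x_j^2|v|^2\\&\ge2D_+^2-7D_-^2+x_i^2x_j^2|v|^2 .\end{aligned}$$

The derivative of the second term of $n^{ij}$ along $v$ is

$$8(\tilde x_iv_j-\tilde x_jv_i)^2/(\tilde x_i+\tilde x_j)^2\ge8D_-^2-C\gamma|v|^2.$$

Thus $\langle(n^{ij})'v,v\rangle\ge Q_{ij}-C\gamma|v|^2$. Up to $O(\gamma)$, the matrix of $n^{ij}$ has entries $-4$ at $(i,j)$ and $(j,i)$, and $0$ elsewhere.

The field $\nabla(|x|^2/2)$ has all off-diagonal entries equal to $-1$. Therefore, for $\gamma$ small in terms of $\eta$, the field

$$h=h^0+C_0\sum n^{ij}+\tfrac\eta2\nabla(|x|^2/2)$$

is admissible and satisfies (10) with $K=4C_0+1$. We take $C_0$ valid for all $J$.

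*Step 2. For every division of the blocks into two nonempty sets, there is an admissible field on $\Delta$ satisfying (10) whenever $i,j$ are on the same side.*

Take any field on $\Delta$ whose restrictions to the two disjoint faces are given by Step 1. Let $t$ be the sum of the coordinates on one side, and let $g=9t^2+t^2(1-t)^2|x|^2$. Differentiation gives

$$g''(v,v)\ge(t'v)^2+t^2(1-t)^2|v|^2.$$

For $v\neq0$, this bound vanishes only if $x$ is in one of the two faces and $v$ is tangent to it. By compactness, adding a large multiple of $\nabla g$ makes the field admissible. Since $g$ is constant on each face, the restrictions are unchanged.

*Step 3. For positive weights $\lambda_r$, put $\omega^\lambda_{ij}=\lambda_{r(i)}\omega_{ij}$. If $\max\lambda/\min\lambda$ is large enough in terms of $\eta$, there is a field admissible for $\omega^\lambda$ with matrix $(\lambda_{r(i)}E_{ij})$.*

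Put $d_i=\sqrt{\lambda_{r(i)}}$ and $E^*_{ij}=(d_i/d_j)E_{ij}$. Order the weights, divide the blocks at the largest ratio of consecutive weights, and take $h$ from Step 2. We claim that

$$h_{ij}+h_{ji}>E^*_{ij}+E^*_{ji}=(d_i/d_j+d_j/d_i)E_{ij}\qquad(i\ne j).$$

On the same side this follows from (10), because either $d_i=d_j$ or $E_{ij}<0$. On opposite sides, $E_{ij}\le-\eta$ and its factor is arbitrarily large, while only finitely many fields $h$ are involved.

Adding a skew linear field, we may assume that $h_{ij}>E^*_{ij}$ for all $i\ne j$. The affine function $L_i(x)=\sum_j(E^*_{ij}-h_{ij})x_j$ vanishes at $e_i$ and is negative at the other vertices. Let $\vartheta$ be smooth and convex, with $\vartheta'(0)=1$ and $\vartheta'=0$ at all these negative values. Adding $\sum_i\nabla(\vartheta\circ L_i)$ gives an admissible field $h$ with matrix $E^*$.

Now put $s(x)=\sum d_ix_i$ and $\Phi(x)=(d_ix_i)_i/s(x)$, and define

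$$\langle\hat h(x),v\rangle=s(x)^2\langle h(\Phi(x)),\Phi'(x)v\rangle .$$

This operation multiplies the $(i,j)$ entry of the matrix by $d_id_j$, and transforms $\omega$ into $\omega^\lambda$. With $w=\Phi'(x)v$, we have

$$\langle\hat h(x+tv),v\rangle=s(x)^2\Big\langle h\Big(\Phi(x)+\frac{t\,s(x)}{s(x+tv)}\,w\Big),w\Big\rangle .$$

Differentiating at $t=0$ shows that $\hat h$ is admissible for $\omega^\lambda$.

*Step 4. Conclusion.* For $u\in S^d$ define $\lambda=\lambda(u)$ by $\lambda_r-\lambda_{r-1}=u_r$ and $\min\lambda=\kappa\in(0,1)$. Then $1/m\le\max\lambda\le m+1$, so Step 3 applies for small $\kappa$.

The fields described in Step 3 form a convex set. Each of them, corrected by a small linear field, also serves for nearby $u$. A partition of unity thus gives a family $h_u$. For small $\varepsilon>0$, the fields

$$G_u=\frac{\omega^\lambda+\varepsilon h_u}{\sum_i\lambda_{r(i)}x_i}$$

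are regular. They all have the matrix $\omega+\varepsilon E$, so their values at the vertices do not depend on $u$.

Let $L$ be the Laplacian of $\Gamma$, and let $\delta>0$ be small and rational. Put $M=(I+\delta L)^{-1}$ and $b_k=\sum_lM_{kl}c_l$. The matrix $M$ is invertible and stochastic, with positive entries. So the $b_k$ are affinely independent rational interior points, and (i) holds.

By symmetry, $M_{kl}$ has the same value $\delta+O(\delta^2)$ for all $l\sim k$, and these nodes have groups of equal size. For the other nodes $l\ne k$ we have $M_{kl}=O(\delta^2)$. Hence for $i\in I_k$ the two terms coming from $\omega$ cancel, and

$$\langle G_u(e_i),b_k-e_i\rangle\ge\varepsilon\,(2\delta/m-CK\delta^2-\eta).$$

With $\eta=\delta/m$ and $\delta$ small, this gives (ii).

Finally,

$$\langle\omega^\lambda(c_o),c_r-c_o\rangle=\langle\omega^\lambda(c_r),c_{o'}-c_r\rangle=u_r/(2m).$$

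The tangential component of a skew field is constant along a line. So in the situation of (iii),

$$\langle\omega^\lambda(x),b_l-b_k\rangle\ge1/(2m^2)-C\delta,$$

with $C$ depending only on $m$. Choosing the constants in the order $K,\delta,\eta,\kappa,\varepsilon$ proves (iii). □

**Theorem 4.1** Let $X$ be a finite simplicial complex, $A$ a subcomplex, and $f:A\to S^d$ a continuous map, where $d\ge1$. Put $n=2\dim X+4d+11$. There is a sign system $\mathcal A$ in $\mathbb R^n$ for which the following are equivalent:

(i) every continuous quasimonotone operator on $\mathbb R^n$ satisfying $\mathcal A$ has a zero;

(ii) $f$ has no continuous extension $X\to S^d$.

**Proof:** *Preparation, depending only on $d$.* For each ordered pair $k\sim l$ and each $j=0,\dots,d$, choose a rational interior point of $\Delta$ of the form

$$w^j_{kl}=b_k-t_j(b_l-b_k),$$

with distinct small $t_j>0$. These points are all distinct.

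Since $S^d$ has dimension $d$, it has an open cover $U_0,\dots,U_d$ in which each $U_j$ is a finite union of arbitrarily small sets with disjoint closures. (Slightly shrink the open stars of a fine barycentric subdivision.) Hence $u\mapsto G_u(w^j_{kl})$ can be approximated as closely as we wish by a continuous function which is locally constant on $U_j$.

Using fixed bump functions at the points $w^j_{kl}$, we alter $G_u$ so that $G_u(w^j_{kl})$ is locally constant on $U_j$. The alteration is small in $C^1$ and vanishes at the vertices, so Lemma 4.1 remains valid.

*The system.* Subdivide $X$ so that $f$ maps each closed simplex $\tau$ of $A$ into some set $U_j\cap O_{rs}$. Fix such a triple $(j,r,s)$ and call it the label of $\tau$.

Take a rational cyclic polytope $P$ of dimension $2\dim X+2$ with sufficiently many vertices. Any $\dim X+1$ of its vertices span a face, so we may regard $X$ as a union of faces of $P$. Put $\Pi=P\times[-1,1]\times\Delta$, a polytope of dimension $n-1$.

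To each simplex $\tau$ of $X$ attach its own rational number $t_\tau\in(0,1)$, and the following pairs $(w,b)$:

- all $(e_i,b_k)$ with $i\in I_k$;
- if $\tau\subseteq A$ has label $(j,r,s)$, also $(w^j_{kl},b_k)$ for the four arcs $k\to l$ of $\Gamma_{rs}$.

The system $\mathcal A$ consists of the conditions

$$\big\langle T(v,\pm t_\tau,w),\ (v',0,b)-(v,\pm t_\tau,w)\big\rangle>0,\tag{12}$$

for all $\tau$, all pairs attached to $\tau$, all vertices $v,v'$ of $\tau$, and both signs. We suppress the last coordinate of $\mathbb R^n$, which is zero.

*(ii) implies (i).* Suppose that $T\in\mathcal Z(\mathcal A)$, and let $y\in\tau$. By convexity, (12) holds with $y$ in place of $v'$. Apply (2), and then average over the two signs and over $v$, using the barycentric coordinates of $y$. This gives

$$\langle T(y,0,b),(0,0,b-w)\rangle>0\tag{13}$$

for every pair attached to $\tau$. For $y\in X$ and $k\sim l$ put

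$$a_{kl}(y)=\langle T(y,0,b_k),(0,0,b_l-b_k)\rangle,\qquad\xi_{kl}=a_{kl}^+-a_{lk}^+ .$$

Draw an arc $k\to l$ when $a_{kl}(y)>0$. By (2), no edge receives both directions. Averaging (13) over $i\in I_k$ and using Lemma 4.1(i), we get $\sum_{l\sim k}a_{kl}(y)>0$. So an arc leaves every node, and the arcs contain some cycle $\Gamma_{rs}$.

It follows that the vector $(\xi_{or}+\xi_{ro'})_{r=1}^m$ has a positive and a negative entry. Subtract its mean from each entry and normalize. This defines a continuous map $\rho:X\to S^d$.

Let $y\in\tau\subseteq A$, where $\tau$ has label $(j,r,s)$. By (13), all arcs of $\Gamma_{rs}$ are drawn, so $\rho_r(y)>\rho_s(y)$. Since also $f_r(y)>f_s(y)$, the maps $\rho|_A$ and $f$ are nowhere antipodal, and hence are homotopic. By the homotopy extension property, $f$ extends to $X$.

*(i) implies (ii).* Suppose that $g:X\to S^d$ extends $f$. For small $\zeta>0$, attach to each point $(y,t,x)\in X\times[-1,1]\times\Delta$ the field

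$$(y',t',x')\longmapsto\big(\zeta y',\ \zeta t',\ G_{g(y)}(x')\big)$$

on $\Pi$. By (3), these fields are regular. By Lemma 2.3, they extend to a regular family indexed by all of $\Pi$.

The points $(v,\pm t_\tau,w)$ are distinct. To each of them assign the face $\tau\times[-1,1]\times\Delta$. As the parameter ranges over this face, the value of the field at the point does not change. For $w=e_i$ this is Lemma 4.1(ii). For $w=w^j_{kl}$ it holds because $g(\tau)$ is a connected subset of $U_j$.

By Lemma 4.1(ii) and (iii), these values satisfy (12) when $\zeta$ is small. Proposition 2.1 now gives a single regular field on $\Pi$ which satisfies (12). Lemma 2.2 turns it into an element of $\mathcal Z(\mathcal A)$. □

We use the following result of Ref. 10 (Theorem 1.1(a) and its proof). There is an algorithm which converts a system of Diophantine equations into finite simplicial complexes $A\subseteq X$, with $\dim X=4$, and a simplicial map $f$ from $A$ to a fixed triangulation of $S^2$. The map extends continuously to $X$ if and only if the system has an integer solution.

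**Corollary 4.1** The set of sign systems in $\mathbb R^{27}$ which force a solution is not recursively enumerable.

**Proof:** Take $d=2$. Fix an iterated barycentric subdivision of the triangulated sphere whose closed simplices each lie in some $U_j\cap O_{rs}$, and label them accordingly. This table and the rational points $e_i,b_k,w^j_{kl}$ are finite data, independent of the input.

Given $(X,A,f)$, subdivide $X$ the same number of times. Replace $f$ by the induced simplicial map, which is homotopic to it, and give each simplex of $A$ the label of its image. Then (12) is computable from the input.

By Theorem 4.1, the resulting system forces a solution exactly when the Diophantine system is unsolvable. By Matiyasevich's theorem, the unsolvable Diophantine systems are not recursively enumerable. □

Note that the corollary does not depend on systems which no quasimonotone operator satisfies. By Tarski's theorem, one can decide whether a sign system admits values $p_x$ at its points $x=x_i$ such that

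$$\min\{\langle p_x,x'-x\rangle,\langle p_{x'},x-x'\rangle\}<0\qquad(x\ne x').$$

If it does, the sum of the $p_x$ multiplied by small bump functions is a continuous quasimonotone operator satisfying the system. The system (12) passes this test whenever $f$ extends. Hence the systems which pass the test and force a solution are not recursively enumerable either.

We close by comparing these results with the alternative of Ref. 1. The systems (1) force a solution by convexity, and are recognized by linear programming. Theorem 4.1 gives systems for which the same conclusion is equivalent to Brouwer's no-retraction theorem, or to the nontriviality of the Hopf map. By Corollary 4.1, every sound, effectively generated list of criteria of this form omits a valid one.

We have determined the exact homotopy type only for regular fields. Whether the retraction in Theorem 3.1(ii) can be made a homotopy equivalence is not settled here, and we do not claim that the dimension 27 is minimal.
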